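# Near-optimal probing of the von Neumann entropy of sparse matrices via fixed sign vectors and orthogonal colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probing methods approximate the von Neumann entropy $\operatorname{tr} f(\rho)$, where $f(x)=-x\log x$, by a linear combination of $s$ quadratic forms whose vectors do not depend on the entries of $\rho$. We study the best worst-case accuracy of such rules over real sparse $n\times n$ density matrices. We prove that $O(\kappa\epsilon^{-2}\log^7 n)$ sign vectors, drawn once at random, give with high probability a relative error $\epsilon$ simultaneously for all density matrices whose graph has degeneracy at most $\kappa$. Every rule with this property needs $\Omega(\min\{n,\kappa\epsilon^{-2}\})$ vectors. If the graph is known and all its balls of radius $r$ have about $r^D$ nodes, then the optimal absolute error with $s\le n/2$ vectors is, up to powers of $\log n$, equal to $s^{-3/D}$ for $D\le3$ and to $s^{-1/2-3/(2D)}$ for $D>3$. Graph colorings attain this rate precisely when $D\le 3$. In higher dimension it is attained by replacing colors with random orthogonal vectors.

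## 1. Introduction

Let $\rho$ be a real $n\times n$ density matrix, that is, a symmetric positive semidefinite matrix of unit trace. Its von Neumann entropy is
$$S(\rho)=\operatorname{tr}f(\rho),\qquad f(x)=-x\log x,\quad f(0)=0 .$$
This quantity measures how mixed a quantum state is, and it is also used to describe networks through their Laplacians [5].

When $\rho$ is large and sparse, one avoids its eigenvalues and evaluates a few quadratic forms instead:
$$S(\rho)\approx \mathcal T(f(\rho)),\qquad \mathcal T(B)=\sum_{\ell=1}^s c_\ell\, v_\ell^TBv_\ell . \tag{1.1}$$
We call (1.1), with fixed real $c_\ell$ and $v_\ell$, a *linear rule with $s$ vectors*. Stochastic estimators [13, 19] use random vectors, and their guarantees concern one matrix that is fixed before the draw. Probing methods [12] use the indicator vectors of a distance-$d$ coloring of the graph of $\rho$, and their guarantees hold for all matrices with that graph at once. See [10] for a recent survey.

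Benzi, Rinelli and Simunec [3] applied both approaches to the entropy and bounded the probing error by $O(n\|\rho\|/d^2)$. In their experiments probing is effective on large-world graphs, such as road networks. It is expensive on small-world graphs, where the number of colors can grow exponentially with $d$. This leaves open whether the obstacle is the graph or the use of colorings. Here we answer the worst-case form of this question by optimizing over all linear rules.

In Section 3.1 we show that the graph need not even be known. With high probability, one set of $O(\kappa\epsilon^{-2}\log^7n)$ random sign vectors yields a relative error at most $\epsilon$ for *every* density matrix whose graph has degeneracy at most $\kappa$ (Theorem 3.2). No assumption is made on the spectrum, the signs of the entries or the maximum degree. The same vectors work for every concave $g:[0,1]\to[0,\infty)$ with $g(0)=0$. Whenever their number is below $n$, it is optimal among linear rules up to the logarithmic factor (Proposition 4.1).

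In Section 4.2 we determine what can be gained by knowing the graph (Theorem 4.4). The table gives the smallest worst-case absolute error over all density matrices with a given connected graph, for $s\le n/2$ and up to powers of $\log n$.

| Graph | Colorings | All linear rules |
|---|---|---|
| balls of size $\asymp r^D$, $D\le3$ | $s^{-3/D}$ | $s^{-3/D}$ |
| balls of size $\asymp r^D$, $D>3$ | at least $s^{-3/D}$ | $s^{-1/2-3/(2D)}$ |
| diameter $O(\log n)$, bounded degeneracy | $1$ | $s^{-1/2}$ |

The optimal rate in the second row is attained by a variant of greedy coloring that assigns orthogonal vectors, instead of distinct colors, to nearby nodes. Its analysis rests on a decay bound for $f(\rho)$ in the trace norm, of order $d^{-3}$ up to logarithms and independent of $\|\rho\|$ (Theorem 2.2).

The closest earlier work is the following. Bekas, Kokiopoulou and Saad [2] proposed probing with incoherent vectors. Frommer, Rinelli and Schweitzer [11] analyzed colorings with random signs for a fixed matrix, and [18] treats the reuse of random vectors along a one-parameter family. Our first theorem can be read as a restricted isometry property [6] for matrix functions, and we derive it from the chaos bound of [14]. The sequential choice of random orthogonal vectors is due to Lovász, Saks and Schrijver [16], who used it to study connectivity. To our knowledge, the uniform guarantee and the optimal rates among all linear rules are new.

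Section 2 establishes decay and covering estimates. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses practical limitations, and Section 6 concludes.

## 2. Properties of functions of sparse matrices

We assume $n\ge3$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\langle B,B'\rangle=\operatorname{tr}(B^TB')$, and $\circ$ is the entrywise product. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

For a graph $G$ on $\{1,\dots,n\}$, let $\operatorname{d}(i,j)$ be the geodesic distance and $\mathcal B(i,r)$ the closed ball. A set is *$h$-separated* if its distinct points are at distance at least $h$. The graph has *degeneracy at most $\kappa$* if each nonempty subgraph has a node of degree at most $\kappa$. We always take $\kappa\ge1$. Planar graphs and Barabási–Albert graphs with a fixed attachment parameter have bounded degeneracy.

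We denote by $\mathcal D(G)$ the set of density matrices with $\rho_{ij}=0$ whenever $\operatorname{d}(i,j)\ge2$. Recall that $0\le S(\rho)\le\log n$. As in [3], we use the representation
$$f(x)=\int_0^\infty g_t(x)\,dt,\qquad g_t(x)=\frac{x(1-x)}{(1+t)(x+t)}=1-\frac{t}{x+t}-\frac{x}{1+t},\qquad x\ge0. \tag{2.1}$$

### 2.1. Decay in the trace norm

Classical decay bounds, such as those in [8], depend on a spectral interval. The next estimate depends only on a trace. Its proof applies an energy argument of Saint-Venant type [21] to determinants.

**Lemma 2.1.** *Let $A\in\mathbb R^{n\times n}$ be positive semidefinite and block tridiagonal, with possibly empty blocks indexed by integers $p$. Let $\ell\ge5$ and $\tau=\sum_{p=1}^{\ell}\operatorname{tr}A_{pp}$. Let $P_-$ and $P_+$ be the coordinate projectors onto the blocks $p\le0$ and $p>\ell$. Then*
$$\|P_+f(A)P_-\|_*\le\frac{2(1+\log n)\,\tau}{\ell(\ell-2)(\ell-4)}.$$

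*Proof.* The left-hand side vanishes if one of the blocks $0,\dots,\ell+1$ is empty, so we exclude this case. By continuity we may assume that $A$ is positive definite. Its Cholesky factorization $A=QQ^T$ has a block lower bidiagonal factor, with $\|Q_{p,p-1}\|_F^2\le\tau_p:=\operatorname{tr}A_{pp}$.

Fix $t>0$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M_t=tP_+(A+tI)^{-1}P_-$. For $j\le\operatorname{rank}M_t$, let $X=P_-X$ contain the first $j$ right singular vectors. Put $V=t(A+tI)^{-1}X$ and $Y=Q^TV$. Their block rows satisfy
$$Y_q=Q_{qq}^TV_q+Q_{q+1,q}^TV_{q+1},\qquad tV_q+Q_{qq}Y_q+Q_{q,q-1}Y_{q-1}=0\qquad(q\ge1).$$
Multiplying the second relation by $V_q^T$ and summing over $q>p\ge0$ gives
$$J_p:=\sum_{q>p}\big(tV_q^TV_q+Y_q^TY_q\big)=-V_{p+1}^TQ_{p+1,p}Y_p. \tag{2.2}$$
Set $F_p=J_p+Y_p^TY_p$, so that $J_p=F_{p+1}+tV_{p+1}^TV_{p+1}$.

By Minkowski's determinant inequality, $m(F)=(\det F)^{1/j}$ is superadditive on positive semidefinite $j\times j$ matrices. For $0\le p<\ell$, let $a=m(tV_{p+1}^TV_{p+1})$ and $b=m(Y_p^TY_p)$. Horn's product inequality for singular values, applied to (2.2), and the arithmetic–geometric mean inequality give
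$$m(F_{p+1})^2\le m(J_p)^2\le ab\,\frac{\tau_{p+1}}{tj}.$$
Since $a+b\ge2\sqrt{ab}$, it follows that
$$m(F_p)\ge m(F_{p+1})+a+b\ge\Big(1+2\sqrt{tj/\tau_{p+1}}\Big)\,m(F_{p+1}).$$
We also have $F_0\preceq V^T(A+tI)V\preceq tI$ and $F_\ell\succeq tV^TP_+V\succeq t\sigma_j^2I$. Therefore
$$\sigma_j^2\le\prod_{p=1}^\ell\Big(1+2\sqrt{tj/\tau_p}\Big)^{-1}\le\Big(1+2\sqrt{tj\ell/\tau}\Big)^{-\ell},$$
where the last step uses the convexity of $x\mapsto\log(1+cx^{-1/2})$. The substitution $w=2\sqrt{tj\ell/\tau}$ yields
$$\int_0^\infty\sigma_j(M_t)\,dt\le\frac{\tau}{2j\ell}\int_0^\infty\frac{w\,dw}{(1+w)^{\ell/2}}=\frac{2\tau}{j\,\ell(\ell-2)(\ell-4)}.$$
By (2.1), $P_+f(A)P_-=-\int_0^\infty M_t\,dt$. Summing over $j\le n$ proves the claim. ∎

**Theorem 2.2.** *For every connected graph $G$ and every integer $d\ge1$, there is a symmetric matrix $\Psi_d$ that vanishes where $\operatorname{d}(i,j)>d$, satisfies $\|\Psi_d\circ B\|\le2\|B\|$ for all $B$, and gives*
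$$\|f(\rho)-\Psi_d\circ f(\rho)\|_*\le\beta_d:=\frac{C\log^{12}n}{d^3}\qquad\text{for all }\rho\in\mathcal D(G).$$

*Proof.* Every $n$-point metric embeds in $\ell_\infty^q$, with $q\le C\log^2n$ and distortion $O(\log n)$; see [4] and [17, Section 15.7]. Thus there are $1$-Lipschitz functions $\theta_1,\dots,\theta_q$ on $G$ such that
$$\operatorname{d}(i,j)\le C\log n\,\max_a|\theta_a(i)-\theta_a(j)|. \tag{2.3}$$
Fix an integer $\ell\ge5$ and put $b_a(i)=\lfloor\theta_a(i)/\ell\rfloor$. Let $F_a$ be the part of $f(\rho)$ on the pairs with $|b_a(i)-b_a(j)|\ge2$. The matrix $\rho$ is block tridiagonal with respect to the level sets of $\lfloor\theta_a\rfloor$. Hence Lemma 2.1 bounds the block between $\{b_a=b\}$ and $\{b_a\ge b+2\}$ in terms of the trace of $\rho$ on $\{b_a=b+1\}$. Summing over $b$ gives $\|F_a\|_*\le C\ell^{-3}\log n$.

On the integers, define the convolution $\psi=(2q+1)^{-1}\mathbf 1_{[-q,q]}*\mathbf 1_{[-q-1,q+1]}$. It equals $1$ on $\{-1,0,1\}$ and vanishes outside $[-2q-1,2q+1]$. The Cauchy–Schwarz inequality and Parseval's identity give
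$$\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat\psi(x)|\,dx\le\sqrt{\frac{2q+3}{2q+1}}\le1+\frac1{2q}.$$
Let $[\Psi^{(a)}]_{ij}=\psi(b_a(i)-b_a(j))$. By Fourier inversion, $B\mapsto\Psi^{(a)}\circ B$ is an integral of conjugations by diagonal unitary matrices. Its norm is therefore at most $1+1/(2q)$, for both the spectral and the trace norm.

Set $\Psi=\Psi^{(1)}\circ\cdots\circ\Psi^{(q)}$. This multiplier and its partial products have norm less than $2$. Since $f(\rho)-\Psi^{(a)}\circ f(\rho)=F_a-\Psi^{(a)}\circ F_a$, a telescoping sum gives
$$\|f(\rho)-\Psi\circ f(\rho)\|_*\le Cq\,\ell^{-3}\log n.$$
By (2.3), $\Psi_{ij}\ne0$ implies $\operatorname{d}(i,j)\le C_0\ell\log^3n$. We take $\ell=\lfloor d/(C_0\log^3n)\rfloor$ and $\Psi_d=\Psi$. If this value of $\ell$ is less than $5$, then $\Psi_d=0$ suffices, because $\|f(\rho)\|_*\le\log n$. ∎

### 2.2. Covering numbers

Functions of sparse matrices are usually dense, but they can be approximated with few parameters. For $w\ge1$, let $\mathcal S(w)$ consist of the zero matrix and all positive semidefinite matrices
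$$E_1E_2^{-1}E_3E_2^{-1}E_1^T .$$
Here $E_1$ is $n\times m$ with $m\le n$, the matrices $E_2,E_3$ are symmetric, and the three matrices have at most $w$ nonzero entries in total. Since $E_2$ is invertible, $m\le w$. We also set
$$\phi(x)=\min\{x,1\}.$$

We need the following theorem of Cohen, Nelson and Woodruff [7]: if $\|M\|\le1$ and $\|M\|_F^2\le k$ with $k\ge1$, then some diagonal $\Sigma$ with $O(k)$ nonzero entries satisfies $\|M^T\Sigma^2M-M^TM\|\le1/2$. We use it to build a Nyström approximation, as in [20], separately on each of several layers of nodes.

**Lemma 2.3.** *Let $A=QQ^T$. Suppose that the nodes of its graph are partitioned into $V_1,\dots,V_L$, and that each node in $V_p$ has at most $\nu\ge1$ neighbors in $V_p\cup\dots\cup V_L$. Let $\delta>0$ and $k\ge\max\{1,\operatorname{tr}\phi(A/\delta)\}$. Then there is a matrix $\widehat Q$ with*
$$\|Q-\widehat Q\|^2\le L\delta,\qquad \widehat A:=\widehat Q\widehat Q^T\in\mathcal S(C\nu Lk).$$
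*If $L=1$, then also $0\preceq A-\widehat A\preceq\delta I$.*

*Proof.* Let $Q_p$ consist of the rows of $Q$ in $V_p$, and put $M=Q_p(Q_p^TQ_p+\delta I)^{-1/2}$. Then $\|M\|\le1$, and eigenvalue interlacing gives $\|M\|_F^2\le k$. Choose $\Sigma$ as above. Let $\Pi_p$ be the orthogonal projector onto the span of the rows of $Q_p$ selected by $\Sigma$, and let $T_p\subset V_p$ index a basis among these rows.

If $\Pi_px=0$, then $y=(Q_p^TQ_p+\delta I)^{1/2}x$ satisfies $\Sigma My=0$. Hence
$$\|Q_px\|^2=\|My\|^2\le\tfrac12\|y\|^2=\tfrac12\|Q_px\|^2+\tfrac12\delta\|x\|^2,$$
so $\|Q_p(I-\Pi_p)\|^2\le\delta$. Define $\widehat Q$ by stacking the matrices
$$Q_p\Pi_p=A_{V_pT_p}A_{T_pT_p}^{-1}Q_{T_p}.$$
This gives the error bound. For $L=1$ we have $A-\widehat A=Q(I-\Pi_1)Q^T$, which gives the last assertion.

Finally, let $T=\bigcup_pT_p$, so that $|T|\le CLk$. The required factorization has $E_1$ and $E_2$ block diagonal, with blocks $A_{V_pT_p}$ and $A_{T_pT_p}$, and $E_3=A_{TT}$. Each of them has $O(\nu|T|)$ nonzero entries. For $E_3$ this follows by counting every edge at an endpoint with the smallest layer index. ∎

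Let $\mathcal N(\mathcal X,u)$ be the least number of sets of spectral-norm diameter at most $u$ that cover $\mathcal X$.

**Lemma 2.4.** *Let $\mathcal Y$ be the set of all matrices $g(\widehat A)$ of norm at most $1$, where $\widehat A\in\mathcal S(w)$ and $g$ is any real function. Then $\log\mathcal N(\mathcal Y,n^{-3})\le Cw\log n$.*

*Proof.* There are $n^{O(w)}$ choices for $m$ and for the sparsity patterns of $E_1,E_2,E_3$. Fix one of them. The matrix $\widehat A$ is a nonzero multiple of
$$\widetilde A=E_1\operatorname{adj}(E_2)E_3\operatorname{adj}(E_2)E_1^T,$$
which has at most $m+1$ distinct eigenvalues. Therefore $g(\widehat A)=\sum_{k=0}^ma_k\widetilde A^k$ for some real $a_k$. The entries of this matrix are polynomials of degree at most $4n^2$ in at most $2w+1$ variables.

By Warren's theorem [22], in its standard form allowing zero signs, $N$ real polynomials of degree at most $b$ in $p$ variables realize at most $(CbN)^p$ sign vectors. Apply this to the polynomials $[g(\widehat A)]_{ij}-l/n^4$, with integer $|l|\le n^4$. There are $n^{O(w)}$ sign vectors. Two matrices in $\mathcal Y$ with the same sign vector differ by at most $n^{-4}$ in each entry, and hence by at most $n^{-3}$ in norm. ∎

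**Theorem 2.5.** *Let $n^{-2}\le u\le1$.*

*(i) For $r\ge1$, let $\mathcal X_r$ be the set of matrices $\phi(A)^{1/2}$, where $A\succeq0$ has a graph of degeneracy at most $\kappa$ and $\operatorname{tr}\phi(A)\le r$. Then*
$$\log\mathcal N(\mathcal X_r,u)\le C\kappa r\,u^{-2}\log^5n.$$

*(ii) If $G$ has maximum degree $\Delta\ge1$, then*
$$\log\mathcal N\big(\{f(\rho):\rho\in\mathcal D(G)\},u\big)\le C\Delta\,u^{-1}\log^2n.$$

*Proof.* (i) Every subgraph has average degree at most $2\kappa$, so at least half of its nodes have degree at most $4\kappa$. Removing these nodes repeatedly, as in [1], produces $L\le1+\log_2n$ layers with $\nu=4\kappa$. For $0<\eta\le1$, apply Lemma 2.3 with $\delta=\eta^2/L$ and $k=r/\delta$. We obtain $\|Q-\widehat Q\|\le\eta$ and $\widehat A\in\mathcal S(C\kappa rL^2\eta^{-2})$.

The matrix $\phi(A)^{1/2}$ is the leading block of $h(Y)$, where
$$Y=\begin{bmatrix}0&Q\\Q^T&0\end{bmatrix},\qquad h(y)=\min\{|y|,1\}=1-\int_{\mathbb R}\frac{1-\cos\xi}{\pi\xi^2}\,e^{\mathrm i\xi y}\,d\xi .$$
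Define $\widehat Y$ in the same way from $\widehat Q$. Since $\|e^{\mathrm i\xi Y}-e^{\mathrm i\xi\widehat Y}\|\le\min\{2,|\xi|\eta\}$, integration gives
$$\|\phi(A)^{1/2}-\phi(\widehat A)^{1/2}\|\le C\eta\log(2/\eta).$$
This is at most $u/3$ for $\eta=cu/\log n$. As $n^{-3}\le u/3$, Lemma 2.4 proves (i).

(ii) For $0<\delta\le1$, use Lemma 2.3 with one layer, $\nu=\Delta$ and $k=1/\delta$. It gives $\widehat\rho\in\mathcal S(C\Delta/\delta)$ with $0\preceq\rho-\widehat\rho\preceq\delta I$. By the two expressions in (2.1) and the resolvent identity,
$$\|g_t(\rho)-g_t(\widehat\rho)\|\le\begin{cases}\min\{1,\delta/t\}+\delta,&t\le1,\\ C\delta/t^2,&t\ge1.\end{cases}$$
Hence $\|f(\rho)-f(\widehat\rho)\|\le C\delta\log(2/\delta)$. Take $\delta=cu/\log n$ and apply Lemma 2.4 again. ∎

## 3. Trace estimation with fixed vectors

A linear rule is described by the symmetric matrix $W=\sum_\ell c_\ell v_\ell v_\ell^T$, of rank at most $s$. Its error is
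$$\mathcal T(B)-\operatorname{tr}B=\langle H,B\rangle,\qquad H=W-I.$$
For a given graph $G$ we write
$$\operatorname{err}(W)=\sup_{\rho\in\mathcal D(G)}|\mathcal T(f(\rho))-S(\rho)|.$$

### 3.1. Probing without knowledge of the graph

We recall [14, Theorem 3.1], combined with Dudley's entropy integral.

**Theorem 3.1 ([14]).** *Let $\xi$ be a vector of independent uniform signs, and let $\mathcal M$ be a set of matrices with $\|M\|_F\le a$ and $\|M\|\le b$. Suppose that $\int_0^\infty\sqrt{\log\mathcal N(\mathcal M,u)}\,du\le\gamma$. For every $t>0$,*
$$\sup_{M\in\mathcal M}\big|\|M\xi\|^2-\|M\|_F^2\big|\le C(\gamma^2+a\gamma+ab)+t,$$
*except with probability at most $2\exp\big(-c\min\{t^2b^{-2}(\gamma+a)^{-2},\,tb^{-2}\}\big)$.*

Our first main result is the following.

**Theorem 3.2.** *Let $0<\epsilon<1$ and $s\ge C\kappa\epsilon^{-2}\log^7n$. Draw $\xi_1,\dots,\xi_s$ independently and uniformly from $\{-1,1\}^n$, and set $\mathcal T(B)=s^{-1}\sum_\ell\xi_\ell^TB\xi_\ell$. With probability at least $1-\exp(-c\epsilon^2s)$, the inequality*
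$$|\mathcal T(g(\rho))-\operatorname{tr}g(\rho)|\le\epsilon\operatorname{tr}g(\rho)$$
*holds simultaneously for all density matrices $\rho$ whose graph has degeneracy at most $\kappa$, and all concave $g:[0,1]\to[0,\infty)$ with $g(0)=0$. In particular, $|\mathcal T(f(\rho))-S(\rho)|\le\epsilon S(\rho)$ for all such $\rho$.*

*Proof.* Fix $r\in\{2,4,8,\dots\}$. The set $\mathcal X_r$ consists of positive semidefinite contractions, so its diameter is at most $1$. Use Theorem 2.5(i) for $u\ge n^{-2}$, and the volume bound $\mathcal N(\mathcal X_r,u)\le(5/u)^{n^2}$ for smaller $u$. This gives
$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal X_r,u)}\,du\le C\sqrt{\kappa r}\,\log^{7/2}n.$$
Stack the vectors $\xi_\ell$ into one vector $\xi$. For $X=\phi(A)^{1/2}\in\mathcal X_r$ and $M=s^{-1/2}I_s\otimes X$, we have $\|M\xi\|^2=\mathcal T(\phi(A))$ and $\|M\|_F^2=\operatorname{tr}\phi(A)$. Apply Theorem 3.1 with
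$$a=\sqrt r,\qquad b=s^{-1/2},\qquad\gamma=C\sqrt{\kappa r/s}\,\log^{7/2}n,\qquad t=\epsilon r/12.$$
By the assumption on $s$, the supremum is at most $\epsilon r/6$, except with probability $2\exp(-c\epsilon^2rs)$. A union bound over $r$ shows that, with the stated probability,
$$|\langle H,\phi(A)\rangle|\le\frac\epsilon3\operatorname{tr}\phi(A) \tag{3.1}$$
for all $A\succeq0$ of degeneracy at most $\kappa$ with $\operatorname{tr}\phi(A)\ge1$.

Assume (3.1), and fix $\rho$ and $g$. We may replace $g$ by its piecewise linear interpolant at $0$, $1$ and the eigenvalues of $\rho$. By concavity, this interpolant is a nonnegative combination of $x$ and the functions
$$h_t(x)=\phi(x/t)-x,$$
where $t$ ranges over the eigenvalues in $(0,1)$. It is enough to treat each of these functions.

Since $\phi(\rho)=\rho$, the bound (3.1) covers the function $x$. It also covers $t=\|\rho\|$, for which $h_t(\rho)$ is a multiple of $\rho$. For any smaller eigenvalue $t$ we have $m:=\operatorname{tr}\phi(\rho/t)\ge2$, and so
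$$|\langle H,h_t(\rho)\rangle|\le\frac\epsilon3(m+1)\le\epsilon(m-1)=\epsilon\operatorname{tr}h_t(\rho).$$
This completes the proof. ∎

**Remark 3.3.** By rescaling, the same vectors approximate $\operatorname{rank}A$, $\log\det(I+A)$ and $\operatorname{tr}A^p$ for $0<p\le1$, with relative error $\epsilon$, for all $A\succeq0$ of degeneracy at most $\kappa$. The matrix may be chosen after the vectors are known, as happens when the estimate is used inside an optimization loop. Sparsity is essential: if $s\le n-2$, a rank-two density matrix with range in $\ker W$ has positive entropy and estimate zero.

### 3.2. Orthogonal colorings

A distance-$d$ coloring assigns a coordinate vector of $\mathbb R^s$ to each node, with orthogonal vectors at distinct nodes within distance $d$. We keep the orthogonality and allow arbitrary unit vectors.

> **Algorithm 1. Greedy algorithm for an orthogonal distance-$d$ coloring**
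>
> **Input:** a graph $G$, a distance $d$, and $s\ge2\max_i|\mathcal B(i,d)|$.
>
> 1. For $i=1,\dots,n$, draw $z_i$ uniformly among the unit vectors of $\mathbb R^s$ that are orthogonal to all $z_j$ with $j<i$ and $\operatorname{d}(i,j)\le d$.
> 2. Return the columns $v_1,\dots,v_s$ of $[z_1,\dots,z_n]^T$, with weights $c_\ell=1$.

Here $W_{ij}=z_i^Tz_j$, so $H_{ij}=0$ whenever $\operatorname{d}(i,j)\le d$. The vectors $z_i$ are dependent, but the rule concentrates as well as one with independent Gaussian vectors, up to constants. The proof uses successive convex domination, a standard device; see [15].

**Lemma 3.4.** *For the rule of Algorithm 1, a fixed symmetric matrix $B$ and $t>0$,*
$$\mathbb P\Big[|\langle H,B\rangle|>C\Big(\sqrt{t/s}\,\|B\|_F+\frac ts\|B\|\Big)\Big]\le2e^{-t}.$$

*Proof.* Condition on $z_1,\dots,z_{i-1}$. We can write $z_i=\Pi y/\|\Pi y\|$, where $y$ is a standard Gaussian vector and $\Pi$ is an orthogonal projector of rank $m\ge s/2$. Then $\mathbb E[y\mid z_i]=\alpha z_i$, with
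$$\alpha=\mathbb E\|\Pi y\|\ge\sqrt{2m/\pi}\ge\sqrt{s/\pi}.$$
For convex $\chi$, Jensen's inequality gives
$$\mathbb E\chi(z_i)\le\mathbb E\chi(y/\alpha)\le\mathbb E\chi\big(\sqrt{\pi/s}\,y\big). \tag{3.2}$$
The second step holds because $a\mapsto\mathbb E\chi(ay)$ is even and convex.

Let $B_0$ be the off-diagonal part of $B$. The function
$$e^{\lambda\langle H,B\rangle}=\exp\Big(\lambda\sum_{i\ne j}B_{ij}z_i^Tz_j\Big)$$
is convex in each $z_i$ separately. This remains true after averaging over other variables that have been made independent. We may therefore use (3.2) to replace $z_n,z_{n-1},\dots,z_1$, in that order, by independent Gaussian vectors. For $|\lambda|\le s/(4\pi\|B_0\|)$ we obtain
$$\mathbb Ee^{\lambda\langle H,B\rangle}\le\det\big(I-2\pi\lambda B_0/s\big)^{-s/2}\le\exp\big(2\pi^2\lambda^2\|B_0\|_F^2/s\big).$$
Here we used $\operatorname{tr}B_0=0$ and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Since $\|B_0\|\le2\|B\|$, Chernoff's bound gives the claim. ∎

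**Theorem 3.5.** *Let $G$ be connected with maximum degree $\Delta$. Let $d\ge1$ and $2\max_i|\mathcal B(i,d)|\le s\le n$. With probability at least $1-\exp(-\Delta\log^2n)$, the rule of Algorithm 1 satisfies*
$$\operatorname{err}(W)\le C\log^8n\,\sqrt{\frac{\Delta}{sd^3}}+C\log^3n\,\frac{\Delta}{s}.$$

*Proof.* Let $\mathcal F=\{f(\rho)-\Psi_d\circ f(\rho):\rho\in\mathcal D(G)\}$. The supports of $H$ and $\Psi_d$ are disjoint, so $\operatorname{err}(W)=\sup_{F\in\mathcal F}|\langle H,F\rangle|$. By Theorem 2.2, every $F\in\mathcal F$ has $\|F\|\le3$ and $\|F\|_*\le\beta_d$.

Put $\Lambda=C\Delta\log^2n$ and $J=\lfloor2\log_2n\rfloor$. For $0\le j\le J$, Theorem 2.5(ii) provides a net in $\mathcal F$ of radius $3\cdot2^{-j}$ and cardinality at most $\exp(\Lambda2^j)$. Let $F_j$ be a nearest point to $F$ in this net, and set $F_{-1}=0$. The increment $B=F_j-F_{j-1}$ takes at most $\exp(2\Lambda2^j)$ values, and
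$$\|B\|\le9\cdot2^{-j},\qquad\|B\|_F^2\le\|B\|\,\|B\|_*\le18\beta_d2^{-j}.$$
Apply Lemma 3.4 to each value, with $t=3\Lambda2^j$. Except with probability $\sum_j2\exp(-\Lambda2^j)\le4e^{-\Lambda}$, all increments satisfy
$$|\langle H,B\rangle|\le C\big(\sqrt{\Lambda\beta_d/s}+\Lambda/s\big).$$
Since $W\succeq0$ has trace $n$, we have $\|H\|_*\le2n$. Thus $|\langle H,F-F_J\rangle|\le12/n\le12/s$. Adding the $J+1$ increments proves the bound. ∎

### 3.3. Classical colorings in low dimension

We say that a connected graph has *dimension $D\ge1$*, with constant $K$, if
$$K^{-1}r^D\le|\mathcal B(i,r)|\le Kr^D\qquad\text{for all } i \text{ and } 1\le r\le\operatorname{diam}G.$$
The grid $\{1,\dots,N\}^D$ is an example. For such graphs we allow constants to depend on $D$ and $K$. The maximum degree is at most $K$. Comparing the volumes of disjoint balls shows that, for $h\ge1$, any $h$-separated subset $U$ of a ball of radius $r$ satisfies
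$$|U|\le C(1+r/h)^D. \tag{3.3}$$

**Proposition 3.6.** *If $G$ has dimension $D\le3$, then the indicator vectors of any distance-$d$ coloring, with $d\ge1$ and $c_\ell=1$, give $\operatorname{err}(W)\le Cd^{-3}\log^{13}n$.*

*Proof.* Put $R_j=2^jd$, and let $J=O(\log n)$ be the first index with $R_J\ge\operatorname{diam}G$. Set $F_j=\Psi_{R_j}\circ f(\rho)$ for $j<J$, and $F_J=f(\rho)$. Then $\langle H,F_0\rangle=0$. For $j\ge1$, the difference $F_j-F_{j-1}$ vanishes beyond distance $R_j$ and has trace norm at most $C8^{-j}\beta_d$.

Partition the nodes into cells of radius at most $R_j$, centered at the points of a maximal $R_j$-separated set. Let $\widetilde H$ retain the blocks of $H$ between cells whose centers are within distance $3R_j$. By (3.3), each block row of $\widetilde H$ has $O(1)$ nonzero blocks, and each cell has $O(2^{jD})$ nodes of any one color. The diagonal blocks of $W$ therefore have norm $O(2^{jD})$. The same holds for its other blocks, because $W\succeq0$. Hence
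$$|\langle H,F_j-F_{j-1}\rangle|=|\langle\widetilde H,F_j-F_{j-1}\rangle|\le C2^{j(D-3)}\beta_d\le C\beta_d.$$
Summing over $j$ gives the result. ∎

## 4. Lower bounds and optimal convergence rates

If $W$ has rank at most $s$ and $U$ is a set of $2s$ nodes, then the principal submatrix $H_{UU}$ has at least $s$ eigenvalues equal to $-1$. Thus
$$\|H_{UU}\|_F^2\ge s. \tag{4.1}$$
We construct density matrices that detect this defect.

### 4.1. Rules that do not depend on the graph

**Proposition 4.1.** *Let $\kappa$ be an integer with $1\le\kappa<n$, and let $0<\epsilon<1$. Suppose that a linear rule approximates $S(\rho)$ with relative error at most $\epsilon$ for all density matrices of degeneracy at most $\kappa$. Then $s\ge\min\{n/2,\ \kappa/(6\epsilon^2)\}$.*

*Proof.* Let $u,v$ be orthonormal vectors supported on a common set of $\kappa+1$ nodes, and take $\rho=\eta uu^T+(1-\eta)vv^T$. As $\eta\to0$ we have $f(\rho)/S(\rho)\to uu^T$. Hence every principal submatrix of $H$ of order $\kappa+1$ has norm at most $\epsilon$. In particular $s>\kappa$.

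If $2s\le n$, choose any set $U$ of $2s$ nodes. Each row of $H_{UU}$ is covered by at most $3s/\kappa$ such submatrices. Now (4.1) gives $s\le6s^2\epsilon^2/\kappa$. ∎

### 4.2. Rules adapted to the graph

Let $G$ be connected. For an edge $\{i,j\}$, take a density matrix supported on these two nodes, with the same eigenvectors as the corresponding $2\times2$ block of $H$. Give it the eigenvalue $1/4$ on the dominant eigenvector and $3/4$ on the other. Since $f(1/4)-f(3/4)>1/8$, we obtain
$$|H_{ij}|\le8\operatorname{err}(W)\qquad\text{whenever }\operatorname{d}(i,j)\le1. \tag{4.2}$$

Let $H'$ be obtained from $H$ by setting these entries to zero. For a set $U$ with at least two nodes, define
$$\Gamma(U)=\max\big\{h^3|U'|:\ 1\le h\le\operatorname{diam}U,\ U'\subset U\text{ is $h$-separated}\big\},$$
with distances measured in $G$. The next proof combines the sign property of $f$ on $M$-matrices found in [3] with a path bound for the spectral gap, in the manner of [9].

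**Lemma 4.2.** *Let $U$ have diameter at least $2$, and put $\Gamma=\Gamma(U)$. Every linear rule satisfies*
$$\operatorname{err}(W)\ge\frac{c\,\|H'_{UU}\|_F}{\sqrt{|U|}\;\Gamma\log^5\Gamma}.$$

*Proof.* Assume $H'_{UU}\ne0$. By averaging over random partitions, we can write $U=U_{\rm L}\sqcup U_{\rm R}$ so that the numbers
$$h_i=\Big(\sum_{j\in U_{\rm R}}(H'_{ij})^2\Big)^{1/2}\quad(i\in U_{\rm L}),\qquad h_i=0\quad(i\in U_{\rm R})$$
satisfy $\|h\|\ge\|H'_{UU}\|_F/2$. Define a probability vector on $U$ by
$$p_i=\frac1{2|U|}+\frac{h_i^2}{2\|h\|^2}.$$

*Construction of the matrix.* Let $L$ be the least integer with $2^L>\operatorname{diam}U$. For $0\le a\le L$, choose a maximal $2^a$-separated set $U_a\subset U$. Thus $U_0=U$, and $U_L$ is a single node $o$.

For $a<L$, join each node of $U_a$ to a nearest node of $U_{a+1}$ by a shortest path $\gamma$. This path, which may be trivial, has at most $\ell_\gamma:=2^{a+1}$ nodes. Paths at different levels are regarded as distinct. Each $i\in U$ then has a route to $o$ consisting of $L$ paths. Let $w_\gamma$ be the sum of $p_i$ over the routes that use $\gamma$, and discard the paths with $w_\gamma=0$.

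On the union of the remaining paths, define masses $\mu_v$ and a weighted Laplacian $\mathcal L$ by
$$\mu_v=\sum_{\gamma\ni v}\frac{w_\gamma}{\ell_\gamma},\qquad x^T\mathcal Lx=\sum_\gamma w_\gamma\ell_\gamma\sum_{\{v,v'\}\text{ edge of }\gamma}(x_v-x_{v'})^2.$$
We have $\sum_v\mu_v\le L$, and $\mu_i\ge p_i/2$ for $i\in U$. Put $A=\operatorname{diag}(\mu)^{-1/2}\mathcal L\operatorname{diag}(\mu)^{-1/2}$. Since $A_{vv}\le2\sum_{\gamma\ni v}\ell_\gamma^2$,
$$\operatorname{tr}A\le2\sum_\gamma\ell_\gamma^3\le16\sum_{a<L}8^a|U_a|\le16L\Gamma.$$

Let $\omega_\gamma$ be the oscillation of a vector $x$ on $\gamma$. The Cauchy–Schwarz inequality gives $\sum_\gamma w_\gamma\omega_\gamma^2\le x^T\mathcal Lx$. It also gives $(x_v-x_o)^2\le L\sum_{\gamma\in\operatorname{route}(i)}\omega_\gamma^2$ for every node $v$ on the route of $i$. That route contributes a total mass of at most $Lp_i$, so
$$\sum_v\mu_v(x_v-x_o)^2\le L^2\sum_{i\in U}p_i\sum_{\gamma\in\operatorname{route}(i)}\omega_\gamma^2\le L^2\,x^T\mathcal Lx.$$
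Consequently, the second smallest eigenvalue of $\rho=A/\operatorname{tr}A$ is at least $\lambda=(16L^3\Gamma)^{-1}$. Its positive unit null vector $y$ is proportional to $(\sqrt{\mu_v})_v$, so $y_i^2\ge p_i/(2L)$ for $i\in U$. After extension by zero, $\rho$ belongs to $\mathcal D(G)$.

*The entries of $f(\rho)$.* On the union of the paths, $P=I-\rho$ has nonnegative entries and spectrum in $[0,1]$. We have
$$f(\rho)=P-\sum_{k\ge2}\frac{P^k}{k(k-1)},\qquad[P^k]_{ij}\ge y_iy_j-e^{-k\lambda}.$$
For $i,j\in U$ and $k>k_0=\lceil\lambda^{-1}\log(8L|U|)\rceil$, it follows that $[P^k]_{ij}\ge y_iy_j/2$. Both $L$ and $\log|U|$ are $O(\log\Gamma)$. Hence, if $\operatorname{d}(i,j)\ge2$,
$$-[f(\rho)]_{ij}\ge\frac{y_iy_j}{2k_0}\ge\frac{c\sqrt{p_ip_j}}{\Gamma\log^5\Gamma}. \tag{4.3}$$

*The choice of signs.* Conjugation by a diagonal sign matrix preserves $\mathcal D(G)$ and commutes with $f$. With $b_{ij}=H_{ij}[f(\rho)]_{ij}$, we therefore have $|\sum_{i,j}b_{ij}\xi_i\xi_j|\le\operatorname{err}(W)$ for every sign vector $\xi$. Average over the signs outside $U$, and subtract the expression obtained by reversing the signs on $U_{\rm R}$. This gives
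$$2\Big|\sum_{i\in U_{\rm L},\,j\in U_{\rm R}}b_{ij}\xi_i\xi_j\Big|\le\operatorname{err}(W).$$
Now maximize over the signs on $U_{\rm L}$ and average over those on $U_{\rm R}$. Khintchine's inequality and (4.3) yield
$$\operatorname{err}(W)\ge c\sum_{i\in U_{\rm L}}\Big(\sum_{j\in U_{\rm R}}b_{ij}^2\Big)^{1/2}\ge\frac{c\sum_i\sqrt{p_i}\,h_i}{\sqrt{|U|}\;\Gamma\log^5\Gamma}.$$
Since $\sum_i\sqrt{p_i}\,h_i\ge\|h\|/\sqrt2$, the lemma follows. ∎

Let $\mathcal E_s(G)$ be the infimum of $\operatorname{err}(W)$ over all linear rules with $s$ vectors. Let $\mathcal E_s^{\rm col}(G)$ be the infimum over the rules whose vectors have disjoint supports. The latter class contains every coloring, with arbitrary fixed signs and weights.

**Corollary 4.3.** *If a ball of radius $R\ge1$ in a connected graph $G$ has at least $2s$ nodes, then*
$$\mathcal E_s(G)\ge\frac{c}{\sqrt s\,R^3\log^5(2R)},\qquad\mathcal E_s^{\rm col}(G)\ge\frac{c}{R^3\log^5(2R)}.$$

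*Proof.* By (4.2) and Lemma 4.2 for two-node sets, all $i,j$ in the ball satisfy
$$|H_{ij}|\le CR^3\log^5(2R)\operatorname{err}(W).$$
By (4.1), one of these entries has modulus at least $1/(2\sqrt s)$.

Suppose now that the supports are disjoint. If $W_{ii}<1/2$ at some node of the ball, then $|H_{ii}|>1/2$. Otherwise two of its nodes lie in the same support, and for them $H_{ij}^2=W_{ii}W_{jj}\ge1/4$. ∎

We can now prove the second main result. The notation $a\gtrsim b$ means $a\ge cb/\log^{13}n$, where $c>0$ depends only on $D$ and $K$. We write $a\approx b$ if $a\gtrsim b$ and $b\gtrsim a$.

**Theorem 4.4.** *Let $G$ be connected and $1\le s\le n/2$.*

*(i) If $G$ has dimension $D\le3$ with constant $K$, then*
$$\mathcal E_s(G)\approx s^{-3/D},\qquad\mathcal E_s^{\rm col}(G)\approx s^{-3/D}.$$

*(ii) If $G$ has dimension $D>3$ with constant $K$, then*
$$\mathcal E_s(G)\approx s^{-1/2-3/(2D)},\qquad\mathcal E_s^{\rm col}(G)\gtrsim s^{-3/D}.$$

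*(iii) If $G$ has degeneracy at most $K$ and diameter at most $K\log n$, then*
$$\mathcal E_s(G)\approx s^{-1/2},\qquad\mathcal E_s^{\rm col}(G)\approx1.$$

*Proof.* We begin with the upper bounds. The zero rule has error at most $\log n$, which settles (i) and (ii) for $s<2K$. Otherwise let $d$ be the largest integer with $2Kd^D\le s$. The greedy distance-$d$ coloring uses at most $s$ colors, so Proposition 3.6 gives the upper bounds in (i). Theorem 3.5 gives the upper bound in (ii), since $s^{-1}\le s^{-1/2-3/(2D)}$ for $D>3$.

In (iii), apply Theorem 3.2 with $\epsilon=(CK\log^7n/s)^{1/2}$ if this number is less than $1$, and use $S(\rho)\le\log n$. The zero rule covers the remaining values of $s$ and the upper bound for colorings.

The lower bounds in (iii) follow from Corollary 4.3 with $R=\operatorname{diam}G$.

For (i) and (ii), fix a node and let $R$ be the least radius at which its ball has at least $2s$ nodes. Then $cs^{1/D}\le R\le Cs^{1/D}$, and Corollary 4.3 gives the bound for colorings.

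Consider an arbitrary rule, and choose a set $V$ of $2s$ nodes in this ball. We may assume that $\operatorname{err}(W)$ is below a small constant, since otherwise there is nothing to prove. The degrees are bounded, so (4.1) and (4.2) imply $\|H'_{VV}\|_F^2\ge s/2$.

Put $r=R^{\min\{1,3/D\}}$. By (3.3), the set $V$ can be partitioned into $q\le C(R/r)^D$ parts, each contained in a ball of radius $r$. Some union $U$ of at most two parts satisfies $\|H'_{UU}\|_F^2\ge s/(2q^2)$. As $|U|\le2Kr^D$,
$$\frac{\|H'_{UU}\|_F}{\sqrt{|U|}}\ge c\sqrt{\frac{r^D}{s}}.$$
Another application of (3.3) gives
$$\Gamma(U)\le C\max_{1\le h\le2R}\big(h^3+r^Dh^{3-D}\big)\le CR^3.$$
Lemma 4.2 now yields
$$\operatorname{err}(W)\ge\frac{c\sqrt{r^D/s}}{R^3\log^5(2R)}.$$
For $D\le3$ we have $r^D\ge cs$, and for $D>3$ we have $r^D=R^3$. These give the two claimed rates. ∎

**Remark 4.5.** On graphs whose balls grow exponentially, such as expanders, Corollary 4.3 applies with $R=O(\log 2s)$. A coloring with worst-case absolute error $\epsilon$ then needs at least $\min\{n/2,\exp(\epsilon^{-1/3+o(1)})\}$ colors as $\epsilon\to0$. For bounded degeneracy, Theorem 3.2 attains the same absolute error with $O(\epsilon^{-2}\log^9n)$ vectors.

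## 5. Implementation aspects

The vectors of Theorem 3.2 require no preprocessing of the graph. Once the neighborhoods are known, a direct implementation of Algorithm 1 costs $O(ns^3)$ operations, and its output can be reused for all matrices with that graph. In both cases the quadratic forms can be evaluated by the Krylov methods of [3]. They are nonnegative, so a relative error $\epsilon'$ in each of them produces a relative error at most $\epsilon'$ in their sum.

The results have three limitations.

- Both constructions use randomness once. We do not know an efficient way to certify that a given draw is successful.
- The logarithmic factors are large and have not been optimized. The bounds describe asymptotic rates, and we make no claim about performance at moderate sizes.
- The lower bounds concern fixed linear rules and the worst case over matrices with arbitrary weights and signs. They do not apply to one particular Laplacian, or to methods such as Hutch++ [19] that choose new vectors for each matrix.

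## 6. Conclusions

For the von Neumann entropy, the exponential worst-case cost of probing on small-world graphs of bounded degeneracy comes from the use of colorings. A single set of $O(\kappa\epsilon^{-2}\log^7n)$ vectors gives relative error $\epsilon$ for every real density matrix of degeneracy at most $\kappa$. When the graph is known and has uniform polynomial growth, three is the critical dimension. Up to logarithmic factors, colorings are optimal among linear rules in dimension at most three, and orthogonal colorings are optimal above it. An explicit construction of vectors with these guarantees remains open.
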